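\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\IN}{\mathrm{IN}}
\newcommand{\OUT}{\mathrm{OUT}}
\newcommand{\UN}{\mathrm{UNDEC}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}
\newcommand{\sle}{\sqsubseteq}

\begin{document}
\title{An automata-based characterisation of order effects in turn-by-turn argumentative dialogues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Order effects in argumentative dialogues}
\institute{}
\maketitle

\begin{abstract}
Munro et al.\ model a dialogue by rules that update a complete labelling after each enunciation, so that the outcome depends on the order of the arguments. We determine exactly what this dependence can be when one argument is enunciated per turn, verdicts are read on designated arguments, and auxiliary arguments and a fixed opening are allowed. Under their ``last enunciated last updated'' strategy, with a priority that lasts one turn, a map from dialogues to verdicts is realisable if and only if a finite automaton computes it and doubling an enunciation never changes a decided verdict. We also characterise the maps realisable with preferred or stable outcomes, and those realisable by their first transformation once the arguments are present. We then show that auxiliary arguments make the strategy correct and complete for the preferred and the stable semantics on the original arguments. Finally, deciding whether some dialogue reaches a given labelling under this strategy is PSPACE-complete.
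\keywords{Abstract Argumentation Framework \and Temporality \and Realisability \and Finite Automata.}
\end{abstract}

\section{Introduction}

An abstract argumentation framework (AAF)~\cite{dung} records which arguments attack which, and usually admits several reasonable outcomes. A dialogue also has an order. Munro et al.~\cite{munro} use this order to select one outcome. They translate an AAF into an action description language (ADL) in which every enunciation, including the repetition of an earlier argument, triggers local updates that end in a complete labelling. They give two such transformations, the second following a ``last enunciated last updated'' strategy. They leave open whether this strategy is appropriate and how to treat the preferred and stable semantics, and they propose to regard an order leading to a desired outcome as a debating strategy. Behind these issues lies one question: \emph{in which ways can the outcome depend on the order of enunciation?}

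We answer it for dialogues with one argument per turn, in which the special treatment of the last argument ends with its turn. Our first and main contribution is an exact characterisation, for frameworks that may use auxiliary arguments and a fixed opening. The second transformation obeys an \emph{echo law}: saying an argument twice in a row instead of once can settle an undecided verdict, but cannot alter a decided one, however the dialogue continues. Apart from finite memory, this is its only limitation. Every finite-state map from dialogues to verdicts that obeys the law is realised by some AAF, even if the speakers may repeat the auxiliary arguments at will. The strategy therefore simulates every finite-memory way of judging dialogues that ignores immediate repetitions. We obtain matching characterisations for preferred outcomes, for stable outcomes, and for repetitions under the first transformation. Secondly, we prove that auxiliary arguments can impose on the original ones any choice of complete labellings based on the order of first enunciations. This gives correctness and completeness for the preferred and stable semantics, at polynomial size exactly when $\mathrm{NP}\subseteq\mathrm{P/poly}$. Finally, we show that the existence of a debating strategy is PSPACE-complete and that the shortest one can be exponentially long.

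\section{Related work}

Our question comes from argumentation, and several of our tools come from circuit theory.

\subsubsection{Temporality in AAF.}
The model of~\cite{munro} extends an earlier one that allows neither cycles nor repetitions~\cite{munro23}. Its completeness theorem reaches every complete labelling by enunciating whole groups of arguments simultaneously. It does not describe how the outcomes of different dialogues are related. Hunter~\cite{hunter} analyses dialogues by turning their action rules into finite state machines. Arisaka~\cite{arisaka} proves Turing-completeness for frameworks with infinitely many arguments and an additional persuasion relation. In these formalisms the dynamics is part of the specification. Here the update rules are fixed, and a behaviour must be encoded in a finite attack graph.

\subsubsection{Realisability.}
Dunne et al.~\cite{dunne} study which sets of extensions an AAF can have. Dvo\v{r}\'ak and Woltran~\cite{dvorak} use auxiliary arguments to translate one semantics into another. We ask the corresponding questions for maps from dialogues to labels.

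\subsubsection{Ternary simulation.}
The updates of~\cite{munro} turn out to compute the down-admissible and up-complete labellings of Caminada and Pigozzi~\cite{caminada}. The same two phases form Eichelberger's ternary simulation of asynchronous circuits~\cite{eichelberger}, and the limits of delay-insensitive circuits are a classical subject~\cite{brzozowski}. In particular, our condition for stable outcomes is an analogue of Unger's condition that a flow table have no essential hazard~\cite{unger}. Dialogues differ in that undecided labels may persist and carry information, and any argument can be forced to be accepted. We borrow the master--slave latch from circuit design and majority redundancy from von Neumann~\cite{neumann}.

To our knowledge, the order effects of this model have not been characterised before.

\section{Preliminaries}

This section fixes the notation for labellings, recalls the two transformations and defines order effects. All proofs are in the appendix.

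\subsection{Abstract Argumentation Framework (AAF)}

An AAF is a finite directed graph $AF=(A,\mathcal R)$ of arguments and attacks. A \emph{labelling} is a map from $A$ to $V=\{\IN,\OUT,\UN\}$. The labels $\IN$ and $\OUT$ are \emph{decided}. Negation exchanges them and fixes $\UN$. We write $a\sle b$ if $a=b$ or $a=\UN$, and extend this order coordinatewise. To \emph{erase} a label is to replace it by $\UN$. The labelling $L[x]$ is $L$ with $x$ set to $\IN$.

For a set $P\subseteq A$ of \emph{present} arguments, let
\[
\Gamma_P(L)(y)=\begin{cases}
\OUT&\text{if $y\notin P$ or some attacker of $y$ is $\IN$ in $L$,}\\
\IN&\text{if $y\in P$ and all attackers of $y$ are $\OUT$ in $L$,}\\
\UN&\text{otherwise.}
\end{cases}
\]
For $x\in P$, let $\Gamma_{P,x}(L)=\Gamma_P(L)[x]$; we say that this operator \emph{holds} $x$. Both operators are monotone. If $\Gamma$ is one of them, $L$ is \emph{$\Gamma$-admissible} if $L\sle\Gamma(L)$, and \emph{$\Gamma$-complete} if $L=\Gamma(L)$. The $\Gamma_P$-complete labellings are the usual complete labellings of the subframework induced by $P$, extended by $\OUT$. The maximal ones are \emph{preferred}, and those without $\UN$ are \emph{stable}.

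By monotonicity, repeatedly erasing decided labels that disagree with $\Gamma$ turns $L$ into the greatest $\Gamma$-admissible labelling $\dn L$ below it. Iterating $\Gamma$ from a $\Gamma$-admissible $D$ gives an increasing sequence of $\Gamma$-admissible labellings, which ends in the least $\Gamma$-complete labelling $\up D$ above $D$ (see~\cite{caminada}). The map $C_\Gamma=\up\dn$ is monotone. We write it $C_P$ or $C_{P,x}$.

\subsection{Action Description Language (ADL)}

A \emph{dialogue} is a word over $A$, with one argument per turn and repetitions allowed. Initially all arguments are absent and $\OUT$. Enunciating $x$ makes it present and $\IN$. In the \emph{first transformation} of~\cite{munro}, four kinds of events then act on present arguments:
\begin{itemize}
\item $\Delta^1$ erases the label $\IN$ if some attacker is not $\OUT$;
\item $I^1$ erases the label $\OUT$ if no attacker is $\IN$;
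\item $\Delta^2$ marks as out an argument that is not $\OUT$, if some attacker is $\IN$;
\item $I^2$ marks as in an argument that is not $\IN$, if all attackers are $\OUT$.
\end{itemize}
Every $\Delta^1$ or $I^1$ event has priority over every $\Delta^2$ event, and $I^1$ has priority over $I^2$ on the same argument. Subject to these priorities, all triggered events occur together. The turn ends when none is triggered.

In the \emph{second transformation} (``last enunciated last updated''), enunciating $x$ also sets a fluent $l_x$. While it is true, the events on $x$ rank below all others. The effects listed in~\cite{munro} reset $l_x$ when an event acts on $x$. We also let it expire at the end of the turn, since it is meant to mark the argument just enunciated. The completeness proof in~\cite{munro} needs this reading: otherwise, enunciating two mutually attacking arguments one after the other would leave both undecided.

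The \emph{outcome} $\mathcal L_w$ of a dialogue $w$ is the labelling after its last turn. It has a closed form.

\begin{lemma}\label{lem:form}
Let $L$ be the current outcome, let $x$ be enunciated, and let $P$ be the set of present arguments, $x$ included. The first and the second transformation respectively produce
\[
B_x(L)=C_P(L[x])\qquad\text{and}\qquad T_x(L)=C_P\bigl(C_{P,x}(L[x])\bigr).
\]
\end{lemma}

We call $M=C_{P,x}(L[x])$ the \emph{intermediate labelling} of the turn. The next lemma says which labels persist and which cannot appear.

\begin{lemma}\label{lem:tools}
(a) If $D\sle L$ is $\Gamma$-admissible, then $D\sle C_\Gamma(L)$. If $D\sle L$ is $\Gamma_P$-admissible and $D(x)\ne\OUT$, then $D$ is below $B_x(L)$, $M$ and $T_x(L)$.

(b) Let $p,p'$ be present and attack each other, with $p$ not held by $\Gamma$. If $p$ is $\IN$ in $C_\Gamma(L)$ and no other attacker of $p'$ is, then $L(p)=\IN$.

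(c) Let $p,p'$ be present, not held, mutually attacking and $\UN$ in $L$. If none of their other attackers is $\IN$ in $C_\Gamma(L)$, then both are $\UN$ in $C_\Gamma(L)$.
\end{lemma}

\subsection{Order Effects}

\begin{definition}[order effect]
Let $X$ be a finite nonempty set of arguments. An \emph{order effect} is a map $f:X^*\to V^k$. It is \emph{finite-state} if $f(w)$ is a function of the state that some deterministic finite automaton reaches on $w$. It obeys the \emph{echo law} if
\[
f(wxw')\sle f(wxxw')\qquad\text{for all } w,w'\in X^*,\ x\in X,
\]
and it is \emph{stutter-invariant} if equality always holds.
\end{definition}

\begin{definition}[realisation]
Given a transformation, a \emph{realisation} of $f$ consists of an AAF $(A,\mathcal R)$ with $X\subseteq A$, an \emph{opening} $u\in A^*$ and arguments $o_1,\dots,o_k$ such that
\[
f(w)=\bigl(\mathcal L_{uw}(o_1),\dots,\mathcal L_{uw}(o_k)\bigr)\qquad\text{for all } w\in X^*.
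\]
It is \emph{robust} if this holds for all $w\in A^*$, where $f$ ignores the letters outside $X$. It has \emph{preferred} (resp.\ \emph{stable}) \emph{outcomes} if $\mathcal L_{uw}$ is preferred (resp.\ stable) for all $w\in X^*$.
\end{definition}

\begin{example}\label{ex}
Let $X=\{x,y\}$ and consider four order effects.
\begin{itemize}
\item $f_1(w)$ is $\IN$ if $x$ occurs at least twice, and $\OUT$ otherwise.
\item $f_2(w)$ is $\IN$ if $x$ occurs at least twice, and $\UN$ otherwise.
\item $f_3(w)$ is $\IN$ if $w$ changes letter an even number of times, and $\OUT$ otherwise.
\item $f_4(w)$ is $\IN$ if $w\in y^*x^*$, and $\UN$ otherwise.
\end{itemize}
All are finite-state, all but $f_1$ obey the echo law, and $f_3,f_4$ are stutter-invariant.
\end{example}

\section{From Automata to AAF}

This section builds the frameworks behind the main theorem. It concerns the second transformation.

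\subsection{Encoding a Machine}

A \emph{circuit} is an acyclic network of three-valued NOR gates, which may use the constant $\UN$. A gate is $\IN$ if all its inputs are $\OUT$, is $\OUT$ if one is $\IN$, and is $\UN$ otherwise. Thus a gate is an argument attacked by its inputs, and the constant is a self-attacking argument. Kleene's connectives $\neg,\wedge,\vee$ are circuits.

\begin{definition}[machine]
A \emph{machine} with $m$ registers consists of a state $s_\varepsilon\in V^m$ and circuits $\delta_x:V^m\to V^m$, for $x\in X$, and $\omega:V^m\to V^k$. Put $s_{wx}=\delta_x(s_w)$. The machine computes $w\mapsto\omega(s_w)$. It is \emph{echo-safe} if $s_{wx}\sle s_{wxx}$ for all $w$ and $x$.
\end{definition}

\subsubsection{The arguments and attacks.}
Each register $j$ has two literals, $j$ and $\bar\jmath$, and we put $s(\bar\jmath)=\neg s(j)$. The framework of a machine contains the gates of its circuits, which read register $j$ on an argument $q_j$. Adding negation gates if necessary, let $d^x_\ell$ be the argument computing literal $\ell$ of $\delta_x$. The arguments $o_i$ are the outputs of $\omega$. The rest is given below, for all $x\in X$ and all literals $\ell$.

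\begin{center}
\begin{tabular}{l@{\qquad}l}
\toprule
Argument & Attackers\\
\midrule
$z$ & none\\
$x$ and $e$ & $z$\\
$e'$ & $z$, $e'$\\
$\bar x$ & $x$\\[2pt]
$a^x_\ell$ & $x$, $d^x_{\bar\ell}$\\[2pt]
$r^x_\ell$ & $r^x_{\bar\ell}$, $a^x_{\bar\ell}$\\[2pt]
$b^x_\ell$ & $\bar x$, $r^x_{\bar\ell}$\\[2pt]
$q_\ell$ & $q_{\bar\ell}$; all $b^y_{\bar\ell}$, $y\in X$; $e$ if $s_\varepsilon(\ell)=\OUT$; $e'$ if $s_\varepsilon(\ell)=\UN$\\
\bottomrule
\end{tabular}
\end{center}

Let $Z=X\cup\{z\}$ and $K=A\setminus Z$. No argument of $K$ attacks one of $Z$. The opening lists $K$ in any order, and then $z$.

\subsubsection{One turn.}
Between turns, the arguments $q$ store the current state and the arguments $r^x$ store its successor under $x$. While $x$ is held, $r^x$ is cut off from the circuit and copied into $q$. When $x$ is released it becomes undecided, so it no longer protects $r^x$ from the circuit, which now computes the state reached by saying $x$ once more. Echo-safety ensures that the circuit confirms every decided label of $r^x$. The new state therefore survives.

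\begin{proposition}\label{prop:machine}
The framework of an echo-safe machine realises the order effect that the machine computes. It has $O(m|X|)$ arguments besides the gates.
\end{proposition}

\subsection{Protecting the Auxiliary Arguments}

The ADL puts no precondition on enunciation, so a speaker could alter the state by repeating an argument of $K$. We prevent this by redundancy. Keep $Z$ and the attacks inside it. For each $h\in K$ and each \emph{column} $i\in\{1,2,3\}$, create:
\begin{itemize}
\item a \emph{copy} $h^i$, and a \emph{negation} $\nu^i_h$ attacked by $h^i$;
\item for each two-element set $J\subseteq\{1,2,3\}$, a \emph{voter} $\mu^{i,J}_h$ attacked by the negations $\nu^j_h$ with $j\in J$.
\end{itemize}
The copy $h^i$ is attacked by the attackers of $h$ in $Z$, and by all voters $\mu^{i,J}_g$ such that $g\in K$ attacks $h$. The opening lists the new arguments and then $z$, and verdicts are read on the copies in column $1$.

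\begin{proposition}\label{prop:robust}
For an echo-safe machine, this framework is a robust realisation of the same order effect. It has at most $15$ times as many arguments.
\end{proposition}

\section{Formal properties}

We first state the characterisations, and then turn to other semantics and to debating strategies. The main result is the following.

\begin{theorem}[Expressive power]\label{thm:main}
For an order effect $f$ and the second transformation, the following are equivalent:

(i) $f$ has a realisation;

(ii) $f$ is finite-state and obeys the echo law;

(iii) $f$ has a robust realisation.
\end{theorem}

The theorem gives a precise basis for judging the strategy. It guarantees in every framework that immediate insistence cannot reverse a verdict. It also shows that the strategy imposes no further constraint on finite-state order effects. Any other guarantee must come from restrictions on the framework or on the protocol.

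Asking for maximal outcomes only turns the inequality into an equality.

\begin{theorem}[Preferred and stable outcomes]\label{thm:max}
Under the second transformation, $f$ has a realisation with preferred outcomes iff it is finite-state and stutter-invariant. It has a realisation with stable outcomes iff, in addition, none of its values contains $\UN$.
\end{theorem}

\subsubsection{The first transformation.}
Without the strategy, repeating an argument can only destroy information.

\begin{theorem}\label{thm:first}
Under the first transformation, $f$ has a realisation whose opening contains every argument of $X$ iff $f$ is stutter-invariant and $f(wxw')\sle f(ww')$ for all $w,w'\in X^*$ and $x\in X$.
\end{theorem}

\addtocounter{example}{-1}
\begin{example}(continued)
Under the second transformation, $f_1$ is not realisable, $f_2$ is realisable but not with preferred outcomes, $f_3$ is realisable with stable outcomes, and $f_4$ is realisable with preferred but not with stable outcomes. Only $f_4$ satisfies the conditions of Theorem~\ref{thm:first}.
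\end{example}

\subsubsection{Other semantics.}
So far, verdicts have been read on separate arguments. If only first enunciations are meant to count, they can be placed on the enunciated arguments themselves. A \emph{policy} $\lambda$ for $AF=(A,\mathcal R)$ assigns to each dialogue without repetition a complete labelling of the subframework induced by its arguments. We extend it to $A^*$ by keeping first occurrences only. Then $\lambda(w)$ is determined by the bits
\[
\pi_x(w)=[x\text{ occurs}],\qquad
\pi_{xy}(w)=[x\text{ occurs, and no }y\text{ precedes the first }x],
\]
where $x\neq y$. An \emph{expansion} of $AF$ is a framework having $AF$ as an induced subframework, together with an opening that lists its additional arguments.

\begin{theorem}[Policies]\label{thm:policy}
For every policy $\lambda$ there is an expansion, with opening $u$, such that under the second transformation $\mathcal L_{uw}$ agrees with $\lambda(w)$ on the arguments of $w$, for all $w\in A^*$. If a Boolean circuit with $s$ gates computes $\lambda$ from the bits $\pi$, then $O(|A|^2+s)$ arguments suffice.
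\end{theorem}

\begin{corollary}\label{cor:sem}
Let $\Sigma$ be the preferred or the stable semantics. Every $AF$ has an expansion in which the second transformation satisfies:

(i) \emph{correctness}: after the opening and any $w\in A^*$, the arguments of $w$ carry a complete labelling of the subframework they induce, and it is a $\Sigma$-labelling whenever one exists;

(ii) \emph{completeness}: every $\Sigma$-labelling of $AF$ results from enunciating each argument of $A$ once, in a suitable order.

\noindent Such expansions of polynomial size exist for all $AF$ iff $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{corollary}

The update rules are unchanged, so every turn terminates. For the stable semantics no separate stopping condition is needed: an enunciated argument of $A$ is left undecided exactly when the current subframework has no stable labelling.

\subsubsection{Debating strategies.}
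We finally consider a given framework, with no expansion and no prescribed opening. A \emph{strategy} for a labelling is a dialogue that contains every argument and has this labelling as its outcome.

\begin{theorem}[Strategies]\label{thm:pspace}
Under the second transformation, deciding whether a given complete labelling has a strategy is PSPACE-complete. There are instances with $N$ arguments whose shortest strategy has $2^{\Omega(\sqrt N)}$ turns. Both statements hold for stable labellings of frameworks without odd directed cycles.
\end{theorem}

In particular, the completeness theorem of~\cite{munro} depends on simultaneous enunciation.

\section{Conclusion}

With one argument per turn and auxiliary arguments, the ``last enunciated last updated'' strategy realises exactly the finite-state order effects that obey the echo law. It can also carry the preferred and stable semantics after an expansion of the framework, and planning a dialogue under it is PSPACE-complete.

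Two cases are not covered. One is simultaneous enunciation, for which the closed form of Lemma~\ref{lem:form} would have to be revised. The other is to characterise the possible labels of the enunciated arguments themselves when repetitions are meant to matter.

\newpage
\section*{Appendix}

When a labelling is described by listing some of its labels, the others are $\UN$.

\begin{proof}[Lemma~\ref{lem:form}]
We use induction on the number of turns, so $L$ is complete for the previously present arguments. Then $L[x]$ has the following property:
\begin{center}
$(*)$\quad every present argument that is not $\IN$ has an attacker that is not $\OUT$.
\end{center}
Run the first transformation from a labelling $N$ that satisfies $(*)$ and labels the absent arguments $\OUT$. The events $\Delta^1$ and $I^1$ erase exactly the decided labels that disagree with $\Gamma_P$. While one of them is triggered, all $\Delta^2$ events are blocked. Property $(*)$ is preserved, because no label $\OUT$ is created and an argument losing $\IN$ has an attacker that is not $\OUT$. So no $I^2$ event is triggered, and the run reaches $\dn N$.

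At an admissible labelling $D$, only $\Delta^2$ and $I^2$ can be triggered, and only on undecided arguments. They all occur and produce $\Gamma_P(D)$, which is admissible. The run therefore ends in $C_P(N)$.

In the second transformation, the events on $x$ are blocked as long as any other is triggered. The same reasoning, with $\Gamma_{P,x}$, shows that the run reaches $M$, which satisfies $(*)$. If all attackers of $x$ are $\OUT$ in $M$, the turn ends in $M=C_P(M)$. Otherwise $\Delta^1$ erases $x$ and resets $l_x$. This is also the first step of the first transformation from $M$, and the two runs coincide afterwards. \qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:tools}]
(a) We have $D\sle\dn L\sle C_\Gamma(L)$. In the second statement, $D\sle L[x]$ and $D$ is admissible for both $\Gamma_P$ and $\Gamma_{P,x}$, so the first statement applies.

(b) Suppose that $p$ is not $\IN$ in $\dn L$, and let $N$ be the last iterate $\Gamma^j(\dn L)$ in which it is not $\IN$. Then $N(p')=\OUT$. As $N$ is admissible and $p'$ is present, some attacker of $p'$ is $\IN$ in $N$. It differs from $p$ and is still $\IN$ in $C_\Gamma(L)$, a contradiction.

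(c) By (b), neither argument is $\IN$. Hence neither has an $\IN$ attacker, and neither is $\OUT$. \qed
\end{proof}

\begin{proof}[Proposition~\ref{prop:machine}]
We use a fact on a mutually attacking pair $p_j,p_{\bar\jmath}$ in a complete labelling. Let $t(\bar\jmath)=\neg t(j)$.
\begin{quote}
(F) If, for both literals $\ell$, the disjunction of the labels of the other attackers of $p_\ell$ is $t(\bar\ell)$, then $p_\ell$ has label $t(\ell)$.
\end{quote}
Indeed, if $t(\bar\ell)=\IN$, then $p_\ell$ is $\OUT$ and so $p_{\bar\ell}$ is $\IN$. If $t(j)=\UN$, neither argument is $\IN$, so neither is $\OUT$.

\smallskip\noindent\emph{Complete labellings.}
Let $P\supseteq K\cup\{z\}$. In a $\Gamma_P$-complete labelling, $z$ and all $\bar x$ are $\IN$, while $e$, $e'$, all $x\in X$ and all $b^x_\ell$ are $\OUT$. So $q_\ell$ has label $s(\ell)$ for some $s\in V^m$. This determines the gates. Then $a^x_\ell$ and, by (F), $r^x_\ell$ have label $\delta_x(s)(\ell)$. Call this labelling $\Lambda_s$. We show that $\mathcal L_{uw}=\Lambda_{s_w}$, for which it suffices to find the labels of the $q_\ell$.

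\smallskip\noindent\emph{The opening.}
Just before $z$ is enunciated, $Z$ is absent. In any complete labelling, $e$ and all $\bar x$ are then $\IN$, $e'$ is $\UN$, and all $b^x_\ell$ are $\OUT$. By (F), $q_\ell$ has label $s_\varepsilon(\ell)$, and the rest is determined as above. So the complete labelling is unique at this point.

In the turn of $z$, the labels of the arguments $x$, $\bar x$, $b^x_\ell$ and $q_\ell$ form an admissible labelling, because neither $e$ nor $e'$ attacks an accepted $q_\ell$. The decided $q_\ell$ keep their labels by Lemma~\ref{lem:tools}(a), and the undecided ones by Lemma~\ref{lem:tools}(c). Hence $\mathcal L_u=\Lambda_{s_\varepsilon}$.

\smallskip\noindent\emph{Holding $x$.}
Let $s=s_w$ and $t=\delta_x(s)$, so that $t\sle\delta_x(t)$. Let $M=C_{P,x}(\Lambda_s[x])$. Consider the labelling that makes $x$ $\IN$ and, whenever $t(\ell)=\OUT$, makes $a^x_\ell$ and $r^x_\ell$ $\OUT$ and $r^x_{\bar\ell}$ $\IN$. It is $\Gamma_{P,x}$-admissible and below $\Lambda_s[x]$, so it is below $M$. All $a^x_\ell$ are $\OUT$ in $M$, so the undecided pairs of $r^x$ stay undecided by Lemma~\ref{lem:tools}(c). Thus $M(r^x_\ell)=t(\ell)$ for all $\ell$.

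As $\bar x$ is $\OUT$ in $M$, we get $M(b^x_\ell)=t(\ell)$. The arguments $e$, $e'$ and $b^y_\ell$, $y\ne x$, are $\OUT$. By (F), $M(q_\ell)=t(\ell)$, and therefore $M(d^x_\ell)=\delta_x(t)(\ell)$.

\smallskip\noindent\emph{Releasing $x$.}
Let $D$ agree with $M$ on:
\begin{itemize}
\item $z$, $e$, $e'$, and all $y$, $\bar y$, $b^y_\ell$ with $y\in X\setminus\{x\}$;
\item all $q_\ell$, all $r^x_\ell$ and all gates;
\item the arguments $a^x_\ell$ and $b^x_\ell$ with $t(\ell)=\OUT$, which are $\OUT$.
\end{itemize}
We check that $D$ is $\Gamma_P$-admissible. This is clear for the first group and the gates. Let $t(\ell)=\OUT$. Since $t\sle\delta_x(t)$, the attacker $d^x_{\bar\ell}$ of $a^x_\ell$ is $\IN$. The arguments $r^x_\ell$ and $b^x_\ell$ are attacked by $r^x_{\bar\ell}$, and $q_\ell$ by $q_{\bar\ell}$, both of which are $\IN$. All attackers of $r^x_{\bar\ell}$ and of $q_{\bar\ell}$ are $\OUT$ in $D$. This covers all decided labels.

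Hence $D\sle C_P(M)$. The undecided pairs of $q$ stay undecided by Lemma~\ref{lem:tools}(c), so $T_x(\Lambda_s)=\Lambda_t$. \qed
\end{proof}

\begin{proof}[Proposition~\ref{prop:robust}]
The \emph{lift} $\hat L$ of a labelling $L$ agrees with $L$ on $Z$, gives $L(h)$ to the copies and voters of $h$, and gives $\neg L(h)$ to its negations.

\smallskip\noindent\emph{Turns in $Z$.}
Let $\Gamma$ be an operator for which $K$ is present and no argument of $K$ is held. Let $\hat\Gamma$ be the corresponding operator of the new framework. Then $\hat\Gamma(\hat L)$ agrees with the lift of $\Gamma(L)$ on $Z$ and the copies, and with $\hat L$ on the negations and voters. So lifting preserves and reflects admissibility and completeness. In a $\hat\Gamma$-complete labelling, the label of $\mu^{i,J}_h$ does not depend on $i$. Hence the three copies of each argument agree, and the labelling is a lift. It follows that $\up$ commutes with lifting.

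Let $D\sle\hat L$ be $\hat\Gamma$-admissible. Let $D'$ agree with $D$ on $Z$, and with $L$ on those $h\in K$ that have a copy decided in $D$. By admissibility, if a negation or voter of $h$ is decided in $D$, then so is a copy of $h$. Thus $D\sle\widehat{D'}$. If $D(h^i)$ is decided, then
\[
D'(h)=D(h^i)\sle\hat\Gamma(D)(h^i)\sle\hat\Gamma(\widehat{D'})(h^i)=\Gamma(D')(h),
\]
and the same holds on $Z$. So $D'$ is admissible and $D'\sle\dn L$. Therefore $\dn$ also commutes with lifting, and so does every turn in $Z$. Before $z$ is enunciated, the complete labelling is unique in the old framework, and so the outcome in the new one is its lift.

\smallskip\noindent\emph{Other turns.}
Repeating $z$ changes nothing, as it is $\IN$. It remains to prove $T_y(\hat L)=\hat L$ for $L=\Lambda_s$ and every new argument $y$. Let $H$ be the set of the two columns that do not contain $y$. Let $D$ agree with $\hat L$ on $Z$ and, for $j\in H$, on all $h^j$, $\nu^j_h$ and $\mu^{j,H}_h$, and on all $\mu^{j,J}_h$ with $L(h)=\OUT$.

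This labelling is admissible. The attackers of its negations and of its voters $\mu^{j,H}_h$ have the same labels as in $\hat L$. Its other decided voters have an $\IN$ attacker, since every $J$ meets $H$. An $\IN$ copy has only $\OUT$ attackers. An $\OUT$ copy has an $\IN$ attacker in $Z$ or of the form $\mu^{j,H}_g$. As $D(y)=\UN$, admissibility holds whether or not $y$ is held.

Call $N$ \emph{intact} if $D\sle N$ and, whenever $L(h)=\UN$ and $j\in H$, the arguments $h^j$, $\nu^j_h$ and $\mu^{j,H}_h$ are $\UN$ in $N$ and no $\mu^{j,J}_h$ is $\IN$ in $N$. The labelling $\hat L[y]$ is intact, and $\dn$ preserves intactness for both operators of the turn.

One application of either operator also preserves it. The relation $D\sle N$ is kept by monotonicity. Let $L(h)=\UN$. Then $h$ has no $\IN$ attacker in $L$, and it has an undecided attacker $g$, which lies in $K$. So in $N$ the copy $h^j$ has no $\IN$ attacker and has the undecided attacker $\mu^{j,H}_g$. All attackers of $\nu^j_h$ and $\mu^{j,H}_h$ are undecided, and every $\mu^{j,J}_h$ has an undecided attacker.

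Hence $T_y(\hat L)$ is intact, and so agrees with $\hat L$ on $Z$ and on the copies in $H$. Being complete, it is a lift, and therefore equals $\hat L$. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:main}]
(iii)$\Rightarrow$(i) is trivial.

(i)$\Rightarrow$(ii). By Lemma~\ref{lem:form}, the pairs formed by the set of present arguments and the outcome are the states of a finite automaton for $f$. Let $M$ be the intermediate labelling of a turn $x$ from an outcome $L$, and let $D=\dn M$, taken for $\Gamma_P$. Then $T_x(L)=\up D$, and $D(x)\ne\OUT$ because $M(x)=\IN$. Lemma~\ref{lem:tools}(a) gives $D\sle T_x(T_x(L))$. The latter labelling is $\Gamma_P$-complete, so
\begin{equation}\label{eq:echo}
T_x(L)=\up D\sle T_x(T_x(L)).
\end{equation}
The same arguments are present on both sides, so all later turns apply the same monotone maps. This proves the echo law.

(ii)$\Rightarrow$(iii). Take an automaton for $f$ with state set $Q$, initial state $p_0$ and output map $\varphi:Q\to V^k$. We use a three-valued form of the usual reversal of an automaton. The registers are the finitely many distinct maps
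\[
g_{v,i}:Q\to V,\qquad p\mapsto\varphi(p\cdot v)_i\qquad(v\in X^*,\ 1\le i\le k).
\]
For a register $g$, the map $g^x:p\mapsto g(p\cdot x)$ is again a register, since $g_{v,i}^x=g_{xv,i}$. Put $s_\varepsilon(g)=g(p_0)$, $\delta_x(s)(g)=s(g^x)$ and $\omega(s)_i=s(g_{\varepsilon,i})$. These maps only copy coordinates, so they are circuits. By induction $s_w(g)=g(p_0\cdot w)$, that is, $s_w(g_{v,i})=f(wv)_i$. The machine computes $f$, and the echo law says that it is echo-safe. Proposition~\ref{prop:robust} concludes. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:max}]
If $T_x(L)$ is preferred, then \eqref{eq:echo} is an equality. Stable labellings are preferred and contain no $\UN$. With Theorem~\ref{thm:main}, this proves necessity.

Conversely, let $f$ be finite-state and stutter-invariant. If its values are decided, the machine of the previous proof has decided states and uses no constant. Every $\Lambda_{s_w}$ is then stable.

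In general, replace coordinate $i$ of $f$ by two decided coordinates $Y_i$ and $N_i$, which are $\IN$ exactly when $f_i$ is $\IN$ and $\OUT$, respectively. Take the machine of this stutter-invariant effect, and let output $i$ be $Y_i\vee(\UN\wedge\neg N_i)$, which equals $f_i$. The states $s_w$ are decided. Every complete labelling is some $\Lambda_t$, and $\Lambda_s\sle\Lambda_t$ implies $s\sle t$. Hence every $\Lambda_{s_w}$ is maximal. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:first}]
\emph{Necessity.} Let $L$ be an outcome in which $x$ is present. If $L(x)=\IN$, then $B_x(L)=L$. Otherwise $x$ has an attacker that is not $\OUT$, so $D=\dn(L[x])$ leaves $x$ undecided. Then $D\sle L$, and $B_x(L)=\up D\sle L$. By Lemma~\ref{lem:tools}(a), $D\sle B_x(B_x(L))$, so $B_x(L)\sle B_x(B_x(L))$. Thus in all cases $B_x(B_x(L))=B_x(L)\sle L$. Both conditions follow by monotonicity.

\smallskip\noindent\emph{Sufficiency.}
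Let $W_i=\{w\mid f(w)_i\ne\UN\}$. It is closed under deleting letters and under doubling letters, and $f_i$ has the constant value $f(\varepsilon)_i$ on it. If $W_i$ is empty, a self-attacking argument serves as $o_i$. A language closed under deleting letters is a finite union of products of factors $Y^*$, $Y\subseteq X$, and $\{\varepsilon,x\}$, $x\in X$~\cite{abdulla}. Closure under doubling allows us to replace $\{\varepsilon,x\}$ by $x^*$. So $W_i$ is a finite union of products $Y_1^*\cdots Y_m^*$ with $m\geq1$.

Take unattacked arguments $\top$ and $z$, where $\top$ attacks $X$ and $z$ attacks an argument $e$. For each product, create arguments $p_j$ and $c_j$, $1\le j\le m$. The attackers of $p_j$ are $c_j$ and $X\setminus Y_j$. Those of $c_j$ are $e,p_1,\dots,p_j$. The opening lists all arguments, with $z$ last. Before $z$, the argument $e$ is $\IN$, so all $c_j$ are $\OUT$ and all $p_j$ are $\IN$. Together with the labels of $\top$ and $X$, these form an admissible labelling, which persists in the turn of $z$.

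We show by induction that $p_j$ is $\IN$ in $\mathcal L_{uw}$ iff $w\in Y_1^*\cdots Y_j^*$. Let $L=\mathcal L_{uw}$. Let $j_0$ be the least $j$ with $L(p_j)=\IN$ and $x\in Y_j$, or $m+1$ if there is none. Then $wx\in Y_1^*\cdots Y_j^*$ iff $j\ge j_0$.

If $j_0\le m$, the labels of $p_{j_0}$, $c_{j_0}$, $\top$ and $X\setminus\{x\}$ persist by Lemma~\ref{lem:tools}(a). So $c_j$ is $\OUT$ and $p_j$ is $\IN$ in $B_x(L)$ for all $j\ge j_0$. No $p_j$ with $j<j_0$ is $\IN$ in $\dn(L[x])$, since it is either not $\IN$ in $L$ or attacked by $x$. None becomes $\IN$ during the iteration: the first to do so would need $c_j$ to be $\OUT$, hence one of $e,p_1,\dots,p_j$ to be $\IN$, at the preceding step. This completes the induction.

Outcomes only decrease after the opening, so a $p_j$ that is not $\IN$ is $\UN$. Let $o_i$ be a gate computing the disjunction of the arguments $p_m$ over the products of $W_i$, negated if $f(\varepsilon)_i=\OUT$. \qed
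\end{proof}

\begin{proof}[Theorem~\ref{thm:policy}]
For each bit $\pi_\alpha$, add mutually attacking arguments $p_\alpha$ and $\bar p_\alpha$. Add an argument $e$ attacking every $p_\alpha$, and an unattacked $z$ attacking $e$. Each $x\in A$ attacks $\bar p_x$. For $x\neq y$, add $g_{xy}$, which is attacked by $\bar p_x$ and $p_y$ and attacks $\bar p_{xy}$. Finally, add a circuit reading the $p_\alpha$, with an output $c_x$ that attacks $x$. On input $\pi(w)$, this output is $\neg\lambda(w)(x)$ whenever $x$ occurs in $w$. Such a circuit is obtained from a Boolean one as in the proof of Theorem~\ref{thm:max}, which gives the size bound. The opening ends with $z$.

Let $D_w$ make $z$ $\IN$, make $e$ and the absent arguments $\OUT$, give $p_\alpha$ and $\bar p_\alpha$ the labels $\pi_\alpha(w)$ and $\neg\pi_\alpha(w)$, and make $g_{xy}$ $\OUT$ whenever $\pi_{xy}(w)$ is false. In the last case $x$ is absent or $y$ is present, so $g_{xy}$ has an $\IN$ attacker. All attackers of an accepted $p_\alpha$ or $\bar p_\alpha$ are $\OUT$. Hence $D_w$ is admissible. We show that $D_w\sle\mathcal L_{uw}$.

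Before $z$ is enunciated, $e$ is $\IN$. This forces the labels of $D_\varepsilon$ on all $p_\alpha$, $\bar p_\alpha$ and $g_{xy}$. With the labels of the absent arguments of $A$, they are admissible and persist. So $D_\varepsilon\sle\mathcal L_u$. If $x$ already occurs in $w$, then $D_{wx}=D_w$ persists by Lemma~\ref{lem:tools}(a).

Let $x$ be new. In $D_w[x]$, erase $p_x$ and $\bar p_x$, and also $g_{xy}$, $p_{xy}$ and $\bar p_{xy}$ for all absent $y$. What remains is $\Gamma_{P,x}$-admissible: for present $y$, the argument $g_{xy}$ has the $\IN$ attacker $p_y$, and for absent $y$, the argument $g_{yx}$ has the $\IN$ attacker $\bar p_y$. So it lies below the intermediate labelling $M$. Completeness of $M$ now makes $\bar p_x$ $\OUT$ and $p_x$ $\IN$. For absent $y$, it then makes $g_{xy}$ $\IN$, $\bar p_{xy}$ $\OUT$ and $p_{xy}$ $\IN$. Thus $D_{wx}\sle M$, and so $D_{wx}\sle C_P(M)$.

It follows that $c_x$ has label $\neg\lambda(w)(x)$ in $\mathcal L_{uw}$ for every $x$ in $w$. The arguments rejected by $\lambda(w)$ are therefore $\OUT$. Those it accepts then have only $\OUT$ attackers, and are $\IN$. Those it leaves undecided are not $\IN$, since $c_x$ is $\UN$. As $\lambda(w)$ is complete, they have no $\IN$ attacker, and so they are $\UN$. \qed
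\end{proof}

\begin{proof}[Corollary~\ref{cor:sem}]
Order the arguments of $w$ by first occurrence. Let $\lambda(w)$ be the $\Sigma$-labelling of the induced subframework whose set of $\IN$ arguments has the lexicographically greatest characteristic vector. If there is none, take the least complete labelling. Theorem~\ref{thm:policy} gives (i). If $w$ lists a $\Sigma$-extension $E$ and then the rest of $A$, the selected extension contains $E$. It equals $E$, since $\Sigma$-extensions are pairwise incomparable. This gives (ii).

The policy is computable in polynomial time with an NP oracle. For the preferred semantics this holds because the lexicographically greatest admissible set is preferred. So $\mathrm{NP}\subseteq\mathrm{P/poly}$ gives circuits, and hence expansions, of polynomial size.

For the converse we use a variant of the standard reduction~\cite{dimopoulos}. Let $AF_n$ contain the literals over $n$ variables, with complementary literals attacking each other, and all clauses of at most three literals. A clause is attacked by its literals, and attacks itself and all literals. Enunciate the literals and the clauses of a formula $\phi$. If $\phi$ is unsatisfiable, the induced subframework has no nonempty admissible set. If $\phi$ is satisfiable, it has a nonempty stable extension. By (i), some literal is $\IN$ in the outcome iff $\phi$ is satisfiable. Each turn takes time polynomial in the size of the expansion. A polynomial-size expansion of $AF_n$, with the outcome of its opening, is thus polynomial advice for 3-SAT. \qed
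\end{proof}

\begin{proof}[Theorem~\ref{thm:pspace}]
A strategy can be guessed turn by turn, storing only the present arguments and the outcome. So the problem is in $\mathrm{NPSPACE}=\mathrm{PSPACE}$.

The \emph{solution graph} of a formula joins two satisfying assignments if they differ in one variable. It is PSPACE-complete to decide whether two solutions $\alpha\ne\beta$ of a 3-CNF formula are connected in this graph. Moreover, for even $n$, there are 3-CNF formulas with $n$ variables and $O(n^2)$ clauses that have two connected solutions at distance $2^{\Omega(n)}$~\cite[Sect.~3.3]{gopalan}. We may assume that no clause contains complementary literals. We identify an assignment with its set of true literals.

The arguments are the $2n$ literals, the clauses, and $s_j,h_j,g_j$ for $j=1,2$. The attacks are as follows:
\begin{itemize}
\item complementary literals attack each other, and a clause is attacked by its literals;
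\item $s_j$ is attacked by the literals outside $\alpha$;
\item $h_j$ is attacked by $s_j$ and $g_j$;
\item $g_j$ is attacked by $h_1$, $h_2$ and all clauses.
\end{itemize}
There is no odd directed cycle. The target makes $\beta\cup\{g_1,g_2\}$ $\IN$ and everything else $\OUT$. It is stable.

Literals have no attackers other than their complements. By Lemma~\ref{lem:tools}(a), enunciating a literal makes it $\IN$ and its complement $\OUT$, and the labels of literals change in no other way. They are the same in the intermediate labelling of a turn and in its outcome.

\smallskip\noindent\emph{From a path to a strategy.}
Enunciate all arguments, with those of $\alpha$ last. Completeness of the outcome makes the clauses $\OUT$, the $s_j$ $\IN$, the $h_j$ $\OUT$ and the $g_j$ $\IN$. Follow a path from $\alpha$ to $\beta$, enunciating at each step the literal that becomes true. Every clause holds before and after the step, so it has a true literal on another variable. The labels of the literals on other variables, of the clauses and of $g_1,g_2,h_1,h_2$ thus form an admissible labelling, which persists. The final outcome is the target.

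\smallskip\noindent\emph{From a strategy to a path.}
Let $\rho_t$ be the set of $\IN$ literals after turn $t$. Let $t_0$ be the last turn at which a clause or an $h_j$ is enunciated. We prove the following by induction on $t\ge t_0$.
\begin{quote}
If $g_1$ or $g_2$ is $\IN$ after turn $t$, then every total assignment extending $\rho_t$ is a solution at distance at most $n+t-t_0$ from $\alpha$.
\end{quote}
All clauses are present and $\OUT$, so $\rho_t$ meets each of them and all its extensions are solutions. If $\rho_t\subseteq\alpha$, they form a subcube containing $\alpha$, and the claim holds.

Otherwise $s_1$ and $s_2$ are $\OUT$ after the turn. Both $h_j$ are present and $\OUT$, so both $g_j$ are $\IN$. Let $x$ be the argument of turn $t$ and $M$ its intermediate labelling. Choose $j$ with $x\notin\{g_j,s_j\}$. Lemma~\ref{lem:tools}(b), applied to $g_j,h_j$ and $\Gamma_P$, gives $M(g_j)=\IN$. All attackers of $g_j$ are then $\OUT$ in $M$, whereas $x$ is $\IN$. So $x$ is not a clause, $h_1$ or $h_2$, and $t>t_0$. The argument $s_j$ is $\OUT$ in $M$ as well. Lemma~\ref{lem:tools}(b), now applied to $\Gamma_{P,x}$, shows that $g_j$ was $\IN$ after turn $t-1$. Every extension of $\rho_t$ differs in at most one variable from an extension of $\rho_{t-1}$, so the claim follows from the induction hypothesis.

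At the last turn $\rho_t=\beta$. Hence $\alpha$ and $\beta$ are connected, and the strategy has at least $\mathrm{dist}(\alpha,\beta)-n$ turns. This proves hardness and, with $N=O(n^2)$, the lower bound. \qed
\end{proof}

\end{document}
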